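# Automatic uniformity of strong subregularity around the reference point in function spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, strong metric subregularity around the reference point is much weaker than strong metric regularity. We prove that the gap closes on nonatomic measure spaces. Let $G$ be the sum of a smooth mapping and an arbitrary pointwise set-valued mapping with closed graph between Lebesgue spaces with exponents in $(1,\infty)$. If $G$ is strongly subregular around a point, then either it is strongly regular there, with the same constant, or its local range is meagre. The second alternative is impossible for stationarity systems in $L^2$ with convex integral terms. We also prove that the two properties coincide for the Pontryagin system in $L^\infty$ of a smooth control problem with an arbitrary closed convex control set. No second-order condition is assumed. A single atom destroys the equivalence.

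## 1 Introduction

Strong regularity, which goes back to Robinson [16], says that a perturbed inclusion has a locally unique solution depending on the perturbation in a Lipschitz way. Strong metric subregularity [3] only compares perturbed solutions, if there are any, with the reference one. Gfrerer and Outrata [8] introduced an intermediate property in their study of the semismooth$^*$ Newton method. It requires the estimate

$$\|u-x\|\le\kappa\operatorname{dist}(y,G(u))\quad\text{whenever}\quad\|u-x\|\le r \tag{1}$$

at every point $(x,y)$ of the graph near the reference point, with a common $\kappa$. Roubal [17] showed that $\kappa$ and the neighborhood of the reference point can be chosen uniformly over compact sets and along trajectories in Banach spaces, with path-following and control in mind; see also [18]. The radius $r$ still depends on $(x,y)$, so these results give neither existence nor local uniqueness of perturbed solutions.

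In finite dimensions this cannot be improved, as the fold $s\mapsto|s|$ on $\mathbb R$ and the branched covering $\zeta\mapsto\zeta^2/|\zeta|$ on $\mathbb C$ show. Results that upgrade a weaker property to strong regularity therefore use special structure. Starting from subregularity, they use monotonicity [8, Sections 6 and 7] or a relative interior condition on the multiplier [10]. Starting from metric regularity, they use polyhedrality [6] or $C^2$-cone reducibility [13], and they fail for general convex sets [13]. In optimal control, strong subregularity and strong regularity are studied under separate sufficient conditions; see [12], and [2] for the relation between pointwise and functional regularity.

We show that for inclusions with pointwise nonsmooth terms on a nonatomic measure space, the radius $r$ becomes uniform by itself.

- In $L^p$ with $1<p<\infty$, strong subregularity around a point, together with local solvability for a non-meagre set of right-hand sides, is equivalent to strong regularity (Theorem 3.2). No convexity, monotonicity, compactness or semismoothness is involved.
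- The solvability hypothesis is superfluous for stationarity systems in $L^2$ and for compact perturbations of strongly regular mappings (Theorem 3.3). Along a trajectory it is needed at one parameter value only (Theorem 3.4).
- In $L^\infty$, the two properties are equivalent for control-constrained Pontryagin systems (Theorem 4.2).

The main proof has two parts. A category argument gives one point of strong regularity. We then show that a point is strongly regular as soon as $N$ of its modifications on disjoint sets are. The number $N$ does not grow when this step is repeated, because subregularity resets the Lipschitz constant each time. An exhaustion argument then spreads strong regularity to all nearby points.

Section 2 collects facts valid in any Banach space. Section 3 treats exponents in $(1,\infty)$, and Section 4 treats bounded controls.

## 2 Preliminaries

All spaces are real Banach spaces. Products carry the sum norm unless they are regarded as Hilbert spaces. Open and closed balls are denoted by $\mathbb B(x,r)$ and $\mathbb B[x,r]$.

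**Definition 2.1.** Let $G:X\rightrightarrows Y$, $(\bar x,\bar y)\in\operatorname{gph}G$ and $\kappa>0$. We say that $G$:

(i) is *strongly subregular around* $(\bar x,\bar y)$ with the constant $\kappa$ if for each $(x,y)\in\operatorname{gph}G$ near $(\bar x,\bar y)$ there is $r>0$ for which (1) holds;

(ii) is *strongly regular around* $(\bar x,\bar y)$ with the constant $\kappa$ if there are open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that $V\ni y\mapsto G^{-1}(y)\cap U$ is single-valued and $\kappa$-Lipschitz;

(iii) has *non-meagre local range* at $(\bar x,\bar y)$ if $G(U)\cap V$ is non-meagre in $Y$ for all neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$.

We use two classical facts. The first is the mean value inequality for Dini derivatives; see [11] for its use in inversion problems. If a mapping $s$ on an open ball satisfies

$$\limsup_{y'\to y}\frac{\|s(y')-s(y)\|}{\|y'-y\|}\le\kappa\quad\text{for each }y, \tag{2}$$

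then $s$ is $\kappa$-Lipschitz. The second is the Brouwer–Schauder invariance of domain theorem [9]. If $O\subset Y$ is open, $k:O\to Y$ is continuous with relatively compact range, and $I+k$ is injective, then $(I+k)(O)$ is open.

**Remark 2.1.** Property (ii) implies (iii), and it implies (i) with the same $\kappa$ and a uniform radius. Indeed, let $U$ and $V$ contain the balls of radius $2a$ around $\bar x$ and $\bar y$. Then $r=\min\{a,\kappa a\}$ works for all $(x,y)\in\operatorname{gph}G$ at distance less than $a$ from $(\bar x,\bar y)$. To see this, treat the values $v\in G(u)$ with $\|v-y\|\le a$ and with $\|v-y\|>a$ separately. Conversely, if (i) holds with $\kappa$ and (ii) holds with some constant, then (ii) holds with $\kappa$ by (2).

It is convenient to work with single-valued mappings defined on a graph. Let $\Gamma$ be a closed subset of a Banach space $Z$, and put $\Gamma(z,r):=\Gamma\cap\mathbb B(z,r)$. Let $W\subset\Gamma$ be nonempty and relatively open, and let $\Psi:W\to Y$ be Lipschitz.

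**Definition 2.2.** The mapping $\Psi$ is *$\lambda$-subregular on $W$* if for each $z\in W$ we have

$$\|z'-z\|\le\lambda\|\Psi(z')-\Psi(z)\| \tag{3}$$

for all $z'\in W$ close enough to $z$. A point $z\in W$ is *regular for $\Psi$* if $\Psi$ maps a relatively open neighborhood of $z$ bijectively onto an open subset of $Y$, with Lipschitz inverse.

The regular points form a relatively open set.

Suppose that $G=f+F$, where $F:X\rightrightarrows Y$ has closed graph and $f$ is strictly differentiable at $\bar x$. We then put

$$Z:=X\times Y,\qquad\Gamma:=\operatorname{gph}F,\qquad\bar z:=(\bar x,\bar y-f(\bar x)),$$

$$\Phi(x,v):=f(x)+v,\qquad T(x,v):=f'(\bar x)x+v. \tag{4}$$

Near $\bar z$, the mapping $(x,v)\mapsto(x,\Phi(x,v))$ is bi-Lipschitz from $\Gamma$ onto $\operatorname{gph}G$. Hence strong subregularity of $G$ around $(\bar x,\bar y)$ makes $\Phi$ $\lambda$-subregular on a neighborhood of $\bar z$ for some $\lambda$. Likewise, $G$ is strongly regular around $(\bar x,\bar y)$ if and only if $\bar z$ is regular for $\Phi$.

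The following criterion is the Lyusternik–Graves iteration; see [7].

**Proposition 2.1.** *Let $C,r>0$, $\sigma\in[0,1)$ and $z\in W$ with $\Gamma(z,r)\subset W$. Assume that:*

(a) *$\|a-b\|\le C\|\Psi(a)-\Psi(b)\|$ for all $a,b\in\Gamma(z,r)$;*

(b) *for each $a\in\Gamma(z,r)$ and each $y\in\mathbb B(0,r)$ there is $b\in W$ with $\|b-a\|\le C\|y\|$ and $\|\Psi(b)-\Psi(a)-y\|\le\sigma\|y\|$.*

*Then $z$ is regular for $\Psi$, and $\Psi(\Gamma(z,r))$ contains the open ball around $\Psi(z)$ of radius $r\min\{1,(1-\sigma)/C\}$.*

*Proof.* Fix $a_0\in\Gamma(z,r)$ and $\eta\in Y$ such that $d:=\|\eta-\Psi(a_0)\|$ satisfies $d<r$ and $Cd/(1-\sigma)<r-\|a_0-z\|$. Obtain $a_{k+1}$ from $a_k$ by applying (b) with $y=\eta-\Psi(a_k)$. Inductively, $\|\eta-\Psi(a_k)\|\le\sigma^kd$ and $\|a_{k+1}-a_k\|\le C\sigma^kd$. The sequence therefore stays in $\Gamma(z,r)$ and converges to a preimage of $\eta$ in $\Gamma(z,r)$. So $\Psi(\Gamma(z,r))$ is open and contains the stated ball. Condition (a) gives the Lipschitz inverse. ∎

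Next, we record what subregularity on a neighborhood gives without any further structure.

**Proposition 2.2.** *Let $\Psi$ be $\lambda$-subregular on $W$.*

(i) *If $z\in W$ is regular, then* (a) *and* (b) *hold with $C=\lambda$, $\sigma=0$ and some $r>0$.*

(ii) *If $\Psi'-\Psi$ is Lipschitz on $W$ with the constant $1/(4\lambda)$, then $\Psi'$ is $2\lambda$-subregular on $W$ and has the same regular points as $\Psi$.*

(iii) *There is a nonempty relatively open $O\subset W$ such that* (3) *holds for all $z,z'\in O$.*

(iv) *If $Z$ is separable and $\Psi(W)$ is non-meagre, then $W$ contains a regular point.*

*Proof.* (i) On a ball around $\Psi(z)$, the local inverse satisfies (2) with $\lambda$, so it is $\lambda$-Lipschitz.

(ii) Subregularity follows from the triangle inequality, as in [17, Theorem 3.1]. If $z$ is regular for one of the two mappings, then by (i) that mapping satisfies (a) and (b) with $C=2\lambda$ and $\sigma=0$. The other one satisfies them with $C=4\lambda$ and $\sigma=1/2$, so Proposition 2.1 applies.

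(iii) Let $S_n$ be the set of $z\in\Gamma$ such that $\Gamma(z,1/n)\subset W$ and (3) holds for all $z'\in\Gamma(z,1/n)$. These sets cover $W$. They are closed: if $S_n\ni z_k\to z$, then each point of $\Gamma(z,1/n)$ lies in $\Gamma(z_k,1/n)$ for large $k$, and we can pass to the limit in (3). By Baire's theorem, some $S_n$ contains a nonempty relatively open set. Take an open part $O$ of it with diameter less than $1/n$.

(iv) By separability, each $S_n$ is a countable union of closed sets $S$ of diameter at most $1/(2n)$. On each of them $\Psi$ is bi-Lipschitz, so $\Psi(S)$ is closed. Since $\Psi(W)$ is non-meagre, one such $\Psi(S)$ contains an open ball $V$. Choose $z\in S$ with $\Psi(z)\in V$, and put

$$O:=\Gamma(z,1/(2n))\cap\Psi^{-1}(V).$$

For $a\in O$ there is $b\in S$ with $\Psi(b)=\Psi(a)$. As $b\in S_n$ and $\|a-b\|<1/n$, we get $a=b$. Thus $O\subset S$, and

$$\Psi(O)=\{y\in V:\|(\Psi|_S)^{-1}(y)-z\|<1/(2n)\}$$

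is open. Hence $z$ is regular. ∎

## 3 Automatic uniformity of strong subregularity

Throughout this section, $(\Omega,\Sigma,\mu)$ is a $\sigma$-finite measure space, $p,q\in(1,\infty)$, and the spaces

$$X=X_0\times L^p(\mu;E_1),\qquad Y=Y_0\times L^q(\mu;E_2)$$

are separable. The Banach spaces $X_0$ and $Y_0$ accommodate states and equations, and they may be trivial. We consider

$$F(x_0,u)=\{0\}\times\mathcal F(u),$$

where the graph of $\mathcal F$ is closed and *decomposable*. This means that if $g,g'\in\operatorname{gph}\mathcal F$ and $A\in\Sigma$, then $\chi_Ag+\chi_{\Omega\setminus A}g'\in\operatorname{gph}\mathcal F$. Every mapping of the form

$$\mathcal F(u)=\{v: v(\omega)\in M_\omega(u(\omega))\text{ for a.e. }\omega\} \tag{5}$$

has both properties, provided each $M_\omega:E_1\rightrightarrows E_2$ has closed graph.

For $A\in\Sigma$, define a projection on $Z$ by

$$\Pi_A(x_0,u,y_0,v):=(0,\chi_Au,0,\chi_Av).$$

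Both $\Pi_A$ and $I-\Pi_A$ have norm at most one, and

$$a+\Pi_A(b-a)\in\Gamma\quad\text{for all }a,b\in\Gamma. \tag{6}$$

Let $\theta:=\min\{1/p,\,1/q,\,1-1/p,\,1-1/q\}>0$. For disjoint sets $A_1,\dots,A_N$ and any $c,c_1,\dots,c_N\in Z$, we have

$$\min_j\|\Pi_{A_j}c\|\le N^{-\theta}\|c\|,\qquad\Big\|\sum_j\Pi_{A_j}c_j\Big\|\le2N^{1-\theta}\max_j\|c_j\|. \tag{7}$$

Indeed, $\sum_j\|\chi_{A_j}u\|_p\le N^{1-1/p}\|u\|_p$ by Hölder's inequality, and $\|\sum_j\chi_{A_j}u_j\|_p\le N^{1/p}\max_j\|u_j\|_p$. The same holds for $q$.

We begin with the key step: a point inherits regularity from sufficiently many disjoint modifications.

**Proposition 3.1.** *Let $T:Z\to Y$ be bounded, linear and $\lambda$-subregular on a relatively open set $W\subset\Gamma$. Let $N$ be an integer with*

$$N^\theta\ge4\max\{1,\lambda\|T\|\}. \tag{8}$$

*Let $z\in W$, $w\in\Gamma$, and let $A_1,\dots,A_N\in\Sigma$ be disjoint. If all the points $z_j:=z+\Pi_{A_j}(w-z)$ lie in $W$ and are regular for $T$, then $z$ is regular for $T$.*

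*Proof.* Write $\Pi_j:=\Pi_{A_j}$ and $R_j(a):=a+\Pi_j(w-a)$. Each $R_j$ maps $\Gamma$ into itself, is nonexpansive, and sends $z$ to $z_j$. By Proposition 2.2(i), there is $r>0$ such that $\Gamma(z,r)\subset W$ and conditions (a) and (b) hold at every $z_j$ with $C=\lambda$, $\sigma=0$ and radius $r$. We verify both conditions at $z$.

Fix $a,b\in\Gamma(z,r)$ and put $c:=a-b$. By (7), there is $j$ with $\|\Pi_jc\|\le N^{-\theta}\|c\|$. The points $R_j(a)$ and $R_j(b)$ lie in $\Gamma(z_j,r)$, and their difference is $c-\Pi_jc$. Therefore

$$\tfrac34\|c\|\le\|c-\Pi_jc\|\le\lambda\|T(c-\Pi_jc)\|\le\lambda\|Tc\|+\tfrac14\|c\|.$$

This is (a) with $C=2\lambda$.

Now let $r':=r/(1+\lambda)$, and fix $a_0\in\Gamma(z,r')$ and $y\in\mathbb B(0,r')$. We move by $y/N$ in each of the $N$ modified problems in turn. Suppose that $a_{j-1}\in\Gamma$ satisfies $\|a_{j-1}-a_0\|\le(j-1)\lambda\|y\|/N$. Then $R_j(a_{j-1})\in\Gamma(z_j,r)$, so there is $c_j\in Z$ with

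$$b_j:=R_j(a_{j-1})+c_j\in\Gamma,\qquad Tc_j=y/N,\qquad\|c_j\|\le\lambda\|y\|/N.$$

Put

$$a_j:=b_j+\Pi_j(a_{j-1}-b_j)=a_{j-1}+c_j-\Pi_jc_j.$$

Then $a_j\in\Gamma$ by (6), and $\|a_j-a_0\|\le j\lambda\|y\|/N$. After $N$ steps we have $a_N\in\Gamma(z,r)$ and $\|a_N-a_0\|\le\lambda\|y\|$. The discarded pieces $\Pi_jc_j$ have disjoint supports, so (7) and (8) give

$$\|Ta_N-Ta_0-y\|=\Big\|T\sum_j\Pi_jc_j\Big\|\le2\lambda\|T\|N^{-\theta}\|y\|\le\tfrac12\|y\|.$$

This is (b) with radius $r'$, and Proposition 2.1 finishes the proof. ∎

We now show that any failure of regularity can be confined to boundedly many atoms.

**Theorem 3.1.** *Let $\bar z\in\Gamma$, let $T:Z\to Y$ be bounded, linear and $\lambda$-subregular on $\Gamma(\bar z,2\delta)$, and let $N$ satisfy* (8). *Let $z,w\in\Gamma(\bar z,\delta)$, where $z$ is not regular for $T$. Then there is a union $D$ of fewer than $N$ atoms, possibly empty, such that $w+\Pi_D(z-w)$ is not regular for $T$.*

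*In particular, if $\mu$ is nonatomic, then either all points of $\Gamma(\bar z,\delta)$ are regular for $T$ or none is.*

*Proof.* For $D\in\Sigma$ put $z_D:=z+\Pi_{\Omega\setminus D}(w-z)$. This point lies in $\Gamma(\bar z,2\delta)$, because

$$z_D-\bar z=(I-\Pi_{\Omega\setminus D})(z-\bar z)+\Pi_{\Omega\setminus D}(w-\bar z).$$

Let $\mathcal D$ be the family of sets $D$ for which $z_D$ is not regular. It contains $\Omega$. If $D_n\downarrow D$, then $z_{D_n}\to z_D$ by dominated convergence. Since the regular points form an open set, $\mathcal D$ is closed under decreasing countable intersections.

Let $\nu$ be a finite measure with the same null sets as $\mu$. Starting from $D_1=\Omega$, choose $D_{n+1}\in\mathcal D$ with $D_{n+1}\subset D_n$ and

$$\nu(D_{n+1})\le\inf\{\nu(D'):D'\in\mathcal D,\ D'\subset D_n\}+1/n.$$

Then $D:=\bigcap_nD_n$ belongs to $\mathcal D$, and every $D'\in\mathcal D$ contained in $D$ satisfies $\nu(D')=\nu(D)$.

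Suppose that $D$ contains disjoint sets $A_1,\dots,A_N$ of positive measure. By this minimality, all the points

$$z_{D\setminus A_j}=z_D+\Pi_{A_j}(w-z_D)$$

are regular. Proposition 3.1 then makes $z_D$ regular, a contradiction. So $D$ is, up to a null set, a union of fewer than $N$ atoms.

Finally, $z_D$ and $w+\Pi_D(z-w)$ differ only in the $X_0$ component. Translations along $X_0$ preserve $\Gamma$, and they preserve regularity because $T$ is linear. ∎

We can now prove the main result.

**Theorem 3.2.** *Let $\mu$ be nonatomic, let $f:X\to Y$ be strictly differentiable at $\bar x$, and let $G:=f+F$ and $\bar y\in G(\bar x)$. For each $\kappa>0$, the following are equivalent:*

(i) *$G$ is strongly regular around $(\bar x,\bar y)$ with the constant $\kappa$;*

(ii) *$G$ is strongly subregular around $(\bar x,\bar y)$ with the constant $\kappa$ and has non-meagre local range there.*

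*In this case, the radius in* (1) *can be chosen independently of $(x,y)$ near $(\bar x,\bar y)$.*

*Proof.* In view of Remark 2.1, it suffices to show that (ii) makes $\bar z$ regular for $\Phi$. Choose $\lambda,\delta>0$ such that, on $\Gamma(\bar z,2\delta)$, the mapping $\Phi$ is $\lambda$-subregular and $\Phi-T$ is Lipschitz with the constant $1/(4\lambda)$. By Proposition 2.2(ii), $T$ is $2\lambda$-subregular there and has the same regular points as $\Phi$.

The set $\Phi(\Gamma(\bar z,\delta))$ contains $G(U)\cap V$ for small neighborhoods $U$ and $V$, so it is non-meagre. By Proposition 2.2(iv), $\Gamma(\bar z,\delta)$ contains a regular point. By Theorem 3.1, $\bar z$ is regular. ∎

For two large classes of problems, subregularity produces the solutions as well.

**Theorem 3.3.** *In the setting of Theorem 3.2, assume one of the following:*

(i) *$X=Y$ is a Hilbert space, $f'(\bar x)$ is self-adjoint, and $F=\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$;*

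(ii) *there is a compact linear $K:X\to Y$ such that $G+K$ is strongly regular around $(\bar x,\bar y+K\bar x)$.*

*Then $G$ is strongly subregular around $(\bar x,\bar y)$ with the constant $\kappa$ if and only if it is strongly regular there with the constant $\kappa$.*

*Proof.* Assume subregularity, and choose $\delta$ as in the previous proof. As there, it suffices to find one point of $\Gamma(\bar z,\delta)$ that is regular for $T$ or for $\Phi$.

*Case* (i). Choose $\tau>0$ such that $B:=I-\tau f'(\bar x)$ is invertible. By Moreau's theorem [15], $J:=(I+\tau\partial\varphi)^{-1}$ is a nonexpansive gradient mapping defined on all of $X$. The mapping $\gamma(e):=(J(e),(e-J(e))/\tau)$ is a bi-Lipschitz bijection of $X$ onto $\Gamma$, and

$$T\gamma(e)=\tau^{-1}Bg(e),\qquad\text{where }g:=B^{-1}-J.$$

Since $B^{-1}$ is self-adjoint, $g=\nabla\phi$ for some function $\phi$. Let $L$ be a Lipschitz constant of $g$. By Proposition 2.2(iii), there are a nonempty open set $O\subset\gamma^{-1}(\Gamma(\bar z,\delta))$ and $m\in(0,L]$ such that

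$$\|g(e)-g(e')\|\ge m\|e-e'\|\quad\text{for all }e,e'\in O.$$

We claim that if $\mathbb B[e,2s]\subset O$ and $\|w\|=1$, then

$$\sup_{e'\in\mathbb B[e,s]}\langle w,g(e')-g(e)\rangle\ge ms. \tag{9}$$

For $0<t<s$, let $\psi_t:=(\phi(\cdot+tw)-\phi)/t$. Then $\|\nabla\psi_t\|\ge m$ on $\mathbb B[e,s]$. Suppose that $\sup_{\mathbb B[e,s]}\psi_t-\psi_t(e)<m's$ for some $m'<m$. Ekeland's variational principle then gives an interior point of the ball at which $\|\nabla\psi_t\|\le m'$, which is impossible. Hence $\sup_{\mathbb B[e,s]}\psi_t-\psi_t(e)\ge ms$. Since $|\psi_t-\langle w,g(\cdot)\rangle|\le Lt/2$, letting $t\downarrow0$ proves (9).

Fix $e_0\in O$. For $e$ near $e_0$ and small $y\ne0$, apply (9) with $w=y/\|y\|$ and $s=m\|y\|/(2L^2)$. We obtain $e'\in\mathbb B[e,s]$ with $\langle w,g(e')-g(e)\rangle\ge ms/2$, whence

$$\|g(e')-g(e)-y\|^2\le L^2s^2-ms\|y\|+\|y\|^2=\Big(1-\frac{m^2}{4L^2}\Big)\|y\|^2.$$

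By Proposition 2.1, $e_0$ is regular for $g$. So $\gamma(e_0)$ is regular for $T$.

*Case* (ii). The point $\bar z$ is regular for $\Phi_K(x,v):=\Phi(x,v)+Kx$. Let $s=(s_X,s_Y)$ be the local inverse, and shrink $\delta$ so that its range contains $\Gamma(\bar z,\delta)$. Take $O\subset\Gamma(\bar z,\delta)$ from Proposition 2.2(iii), applied to $\Phi$. On the open set $\Phi_K(O)$, the mapping $\Phi\circ s=I-K\circ s_X$ is injective. By invariance of domain, $\Phi(O)$ is open. Thus every point of $O$ is regular for $\Phi$. ∎

The argument in case (i) is an invariance of domain statement for Lipschitz gradient mappings. For differentiable expanding mappings, compare [1].

Case (i) covers the stationarity system of

$$\text{minimize}\quad\mathcal J(u)+\int_\Omega j(\omega,u(\omega))\,d\mu\quad\text{over }u\in L^2(\mu;\mathbb R^m)$$

for every $C^2$ function $\mathcal J$ and every convex normal integrand $j$ whose integral is proper and lower semicontinuous. The stationary point need not be a minimizer, and the Hessian need not be a Legendre form. Case (ii) covers nonsymmetric variational inequalities in $L^2$ with pointwise convex constraints whose derivative is coercive up to a compact operator.

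The following examples show the role of the hypotheses.

**Example 3.1.** (a) *One atom is too many.* On $\mathbb R\times L^2(0,1)$, regarded as $L^2$ over a space with one atom, let

$$G(s,u):=(|s|,u)=(-s,u)+\partial\varphi(s,u),\qquad\varphi(s,u):=\max\{s,0\}^2.$$

This mapping is strongly subregular around the origin and has non-meagre local range. It satisfies both (i) and (ii) of Theorem 3.3, the latter with $K(s,u)=(2s,0)$. It is not strongly regular.

(b) *Subregularity at the reference point alone is not enough.* On $L^2(0,1;\mathbb C)$, let $G(u):=u^2/|u|$ pointwise, with $0/0:=0$. Then $\|G(u)\|=\|u\|$, and $G$ maps each ball around $0$ onto itself. However, $G(u)=G(-u)$.

(c) *The range condition in Theorem 3.2 is needed even for uniformity of the radius.* On $L^2(0,1;\mathbb R^2)$, let $F(u):=\{0\}$ if $u_1,u_2\ge0$ and $u_1u_2=0$ a.e., and let $F(u):=\emptyset$ otherwise. Let $f(u):=u-\langle u,e\rangle e$, where $e\equiv(1,-1)/\sqrt2$.

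Take $u,u+h\in\operatorname{dom}F$, and let $A$ be the set where both components of $h$ are nonzero. On $A$ we have $0<|u|\le|h|$, so $\mu(A)\to0$ as $h\to0$ with $u$ fixed. Moreover,

$$|\langle h,e\rangle|\le(2^{-1/2}+\mu(A)^{1/2})\|h\|.$$

Hence $\|h\|\le2\|f(h)\|$ for small $h$, and $G=f+F$ is strongly subregular around the origin. Yet the constant functions $(t,0)$ and $(0,t)$ have the same image for every $t>0$.

Finally, we turn to the parametric inclusion of [17, Theorem 3.4]. Strong regularity cannot be lost along a trajectory as long as strong subregularity around it persists.

**Theorem 3.4.** *Let $\mu$ be nonatomic and let $P$ be a compact connected metric space. Let $f:P\times X\to Y$, its partial derivative $D_xf$, and mappings $x:P\to X$ and $y:P\to Y$ be continuous. Assume that:*

(i) *for each $t\in P$, the mapping $G_t:=f(t,\cdot)+F$ is strongly subregular around $(x(t),y(t))\in\operatorname{gph}G_t$;*

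(ii) *for at least one $t\in P$, it has non-meagre local range there.*

*Then there are $a,b,\kappa>0$ such that, for each $t\in P$, the mapping*

$$\mathbb B(y(t),b)\ni y\longmapsto G_t^{-1}(y)\cap\mathbb B(x(t),a)$$

*is single-valued and $\kappa$-Lipschitz.*

*Proof.* Put $\Phi_t(x,v):=f(t,x)+v$ and $z(t):=(x(t),y(t)-f(t,x(t)))$. Fix $t_0\in P$, and let $T$ be the linearization (4) at $t_0$. By Proposition 2.2(ii), $T$ is $\lambda$-subregular on some $\Gamma(z(t_0),2\delta)$. After shrinking $\delta$, for all $t$ near $t_0$ the mapping $\Phi_t-T$ is Lipschitz there with the constant $1/(4\lambda)$, and $z(t)\in\Gamma(z(t_0),\delta)$.

By Proposition 2.2(ii) and Theorem 3.1, such a $z(t)$ is regular for $\Phi_t$ if and only if $z(t_0)$ is regular for $T$. The set of $t$ for which $z(t)$ is regular for $\Phi_t$ is therefore open and closed. It is nonempty by Theorem 3.2, so it equals $P$.

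Uniformity now follows by a covering argument, as in [4]. The operator $T$ satisfies (a) and (b) at $z(t_0)$ with $C=\lambda$, $\sigma=0$ and some radius $r_0$. For $t$ near $t_0$, the mapping $\Phi_t$ then satisfies them at $z(t)$ with $C=2\lambda$, $\sigma=1/4$ and radius $r_0/2$. By compactness, we may use the same $C$ and $r$ for all $t$. We may also assume that each $f(t,\cdot)$ is $\ell$-Lipschitz on $\mathbb B(x(t),r)$.

Proposition 2.1 gives $b_0>0$, independent of $t$, such that each $y\in\mathbb B(y(t),b_0)$ has exactly one $\Phi_t$-preimage in $\Gamma(z(t),r)$. This preimage is $C$-Lipschitz in $y$. Take $\kappa:=C$, and choose $a>0$ and $b\in(0,b_0]$ with $Cb\le a$ and $(1+\ell)a+b\le r$. ∎

The conclusion is the uniform strong regularity on which path-following methods such as those in [4, 5] are built.

## 4 Uniformity for bounded controls

Nonlinear control problems are usually smooth in $L^\infty$ but not in $L^2$. The first inequality in (7) fails in $L^\infty$, so we use a different argument. It combines needle variations with the chattering construction of relaxed control. Chattering is also behind the convexification of limiting normal cones in [14].

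Let $\Omega\subset\mathbb R^d$ be a bounded open set with Lebesgue measure. Write $L^\infty:=L^\infty(\Omega;\mathbb R^m)$, $X=X_0\times L^\infty$ and $Y=Y_0\times L^\infty$. Let $F(x_0,u)=\{0\}\times\mathcal F(u)$ with $\mathcal F$ given by (5). We assume that each $M_\omega$ is maximal monotone and that $J_\omega(e):=(I+M_\omega)^{-1}(e)$ is measurable in $\omega$. Dropping the subscript $\omega$ denotes the associated superposition operator.

**Theorem 4.1.** *Let $G=f+F$ and $\bar y\in G(\bar x)$, where $f$ is strictly differentiable at $\bar x$ and $f'(\bar x)$ has the block form $(L_{ij})_{i,j=0,1}$. Assume that $L_{00}:X_0\to Y_0$ is an isomorphism and that*

$$L_{11}-L_{10}L_{00}^{-1}L_{01}=R+K,$$

*where $R$ is multiplication by a bounded measurable matrix function and $K$ maps weak$^*$ null sequences to norm null sequences. Then $G$ is strongly subregular around $(\bar x,\bar y)$ with the constant $\kappa$ if and only if it is strongly regular there with the constant $\kappa$.*

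*Proof.* Assume subregularity. By Proposition 2.2(ii) and Remark 2.1, $T$ is subregular on a neighborhood of $\bar z$, and it suffices to show that $\bar z$ is regular for $T$. After translating $\Gamma$, we may assume that $\bar z=0$ and $J_\omega(0)=0$.

The formulas $u=J(e)$, $v=e-J(e)$ and $x_0=L_{00}^{-1}(\xi-L_{01}u)$ give a bi-Lipschitz parametrization of $\Gamma$ by $(\xi,e)\in Y_0\times L^\infty$. In these coordinates, $T$ becomes $(\xi,\,L_{10}L_{00}^{-1}\xi+\Theta(e))$, where

$$\Theta(e):=Q(e)+KJ(e),\qquad Q_\omega(\alpha):=\alpha+(R(\omega)-I)J_\omega(\alpha).$$

Thus $\Theta$ is $\lambda$-subregular on a ball $W$ around $0$ for some $\lambda$, and we must show that $0$ is regular for $\Theta$.

*Step 1: inversion of the pointwise part.* We claim that there is $\rho>0$ such that, for a.e. $\omega$,

$$|\alpha-\beta|\le2\lambda|Q_\omega(\alpha)-Q_\omega(\beta)|\quad\text{whenever }|\alpha|,|\beta|\le\rho. \tag{10}$$

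Otherwise, for each $n$ there are rational vectors $\alpha_n,\beta_n$ of length at most $1/n$ that violate this inequality on a set $A_n$ of positive measure. We can make these sets disjoint. First shrink them so that $0<\mu(A_{n+1})\le\mu(A_n)/3$, and then remove all later sets from each.

For large $n_0$, the function $e:=\sum_{n\ge n_0}\alpha_n\chi_{A_n}$ lies in $W$. Put $h_n:=(\beta_n-\alpha_n)\chi_{A_n}$. The functions $(J(e+h_n)-J(e))/\|h_n\|$ are uniformly bounded and disjointly supported, so they are weak$^*$ null. Hence

$$\|\Theta(e+h_n)-\Theta(e)\|\le\Big(\frac1{2\lambda}+o(1)\Big)\|h_n\|.$$

This contradicts subregularity at $e$, and (10) is proved.

By invariance of domain, $Q_\omega(\mathbb B(0,\rho))$ is open. It contains $0$, and by (10) its boundary does not meet $\mathbb B(0,\rho/(2\lambda))$. It therefore contains this ball. There $Q_\omega^{-1}$ is $2\lambda$-Lipschitz. Also, $Q_\omega^{-1}(\eta)$ is measurable in $\omega$: it is the limit as $k\to\infty$ of the first rational $\alpha\in\mathbb B(0,\rho)$, in a fixed enumeration, with $|Q_\omega(\alpha)-\eta|<1/k$.

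So $\eta=Q(e)$ is a bi-Lipschitz change of variables near $0$ in $L^\infty$. It turns $\Theta$ into

$$\Xi(\eta):=\eta+KS(\eta),\qquad S_\omega:=J_\omega\circ Q_\omega^{-1},$$

and $\Xi$ is $\lambda'$-subregular on a ball $W'$ around $0$ for some $\lambda'$.

*Step 2: from tangents to secants.* Fix $\eta,\eta+h\in W'$. The functions $t\mapsto S_\omega(\eta(\omega)+th(\omega))$ are Lipschitz on $[0,1]$, uniformly in $\omega$. By Fubini's theorem, for $t$ in a set $\Lambda\subset(0,1)$ of full measure, their derivatives $d_t(\omega)$ exist for a.e. $\omega$. Moreover,

$$w:=S(\eta+h)-S(\eta)=\int_0^1d_t\,dt\quad\text{a.e. in }\Omega.$$

Let $\mathcal C$ be the bounded set of all functions $d=\sum_i\chi_{A_i}d_{t_i}$, where $(A_i)$ is a finite measurable partition of $\Omega$ and $t_i\in\Lambda$. For such a $d$, the point $\tilde\eta:=\eta+\sum_it_i\chi_{A_i}h$ lies in $W'$. As $s\downarrow0$, the quotients $(S(\tilde\eta+sh)-S(\tilde\eta))/s$ converge to $d$ boundedly a.e., and hence weak$^*$. Subregularity at $\tilde\eta$ gives

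$$\|h\|\le\lambda'\|h+Kd\|\quad\text{for each }d\in\mathcal C. \tag{11}$$

Choose sets $B_n$ with $\chi_{B_n}\to1/2$ weak$^*$. For $d,d'\in\mathcal C$, the functions $\chi_{B_n}d+(1-\chi_{B_n})d'$ lie in $\mathcal C$ and converge weak$^*$ to $(d+d')/2$. So the weak$^*$ closure of $\mathcal C$ is convex. By separation it contains $w$, since

$$\langle\zeta,w\rangle=\int_0^1\langle\zeta,d_t\rangle\,dt\le\sup_{d\in\mathcal C}\langle\zeta,d\rangle\quad\text{for each }\zeta\in L^1.$$

As $L^1$ is separable, $w$ is the weak$^*$ limit of a sequence in $\mathcal C$. Passing to the limit in (11), we obtain

$$\|h\|\le\lambda'\|h+Kw\|=\lambda'\|\Xi(\eta+h)-\Xi(\eta)\|.$$

Thus $\Xi$ is injective on $W'$, with Lipschitz inverse. The operator $K$ is compact, because bounded sequences in $L^\infty$ have weak$^*$ convergent subsequences. By invariance of domain, $\Xi(W')$ is open. Hence $0$ is regular. ∎

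We apply this to the problem

$$\text{minimize }\ g(x(1))+\int_0^1L(x,u)\,dt\quad\text{subject to}\quad\dot x=\phi(x,u),\quad x(0)=x^0,\quad u(t)\in U,$$

where $g$, $L$ and $\phi$ are of class $C^2$ and $U\subset\mathbb R^m$ is closed and convex. Let $H(x,\psi,u):=L(x,u)+\langle\psi,\phi(x,u)\rangle$. The local Pontryagin conditions read $0\in G(x,\psi,u)$, where

$$G(x,\psi,u):=\big(\dot x-\phi(x,u),\ \ x(0)-x^0,\ \ \dot\psi+H_x,\ \ \psi(1)-\nabla g(x(1)),\ \ H_u+N_U(u)\big).$$

The normal cone is taken pointwise, and $G$ acts from $W^{1,\infty}\times W^{1,\infty}\times L^\infty$ to $L^\infty\times\mathbb R^n\times L^\infty\times\mathbb R^n\times L^\infty$.

**Theorem 4.2.** *The mapping $G$ is strongly subregular around a point of its graph with the constant $\kappa$ if and only if it is strongly regular around that point with the constant $\kappa$.*

*Proof.* The single-valued part of $G$ is continuously differentiable. Take $x_0=(x,\psi)$. The block $L_{00}$ is an isomorphism, since it is inverted by solving a linear equation for the state forward in time and then one for the costate backward in time. The block $L_{11}$ is multiplication by $R=H_{uu}$.

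Let $u_k\to0$ weak$^*$. By variation of constants and the Arzelà–Ascoli theorem, both components of $L_{00}^{-1}L_{01}u_k$ tend to zero uniformly. Since $L_{10}(x,\psi)=H_{ux}x+H_{u\psi}\psi$, the operator $K:=-L_{10}L_{00}^{-1}L_{01}$ satisfies $\|Ku_k\|\to0$. Theorem 4.1 applies. ∎

## 5 Conclusion

For the inclusions considered here, strong subregularity around the reference point gives existence, local uniqueness and Lipschitz dependence of solutions, with no loss in the constant. In the general Lebesgue space setting, the only exception is an inclusion that is locally unsolvable for generic right-hand sides. This exception does not occur for stationarity systems in $L^2$ with convex integral terms or for control-constrained Pontryagin systems.

The folds and branch points that separate the two properties in finite dimensions require atoms. Theorem 3.1 bounds the number of atoms involved independently of the dimension. Our arguments do not cover the exponent $p=1$, or obstacle problems in Sobolev spaces, whose graphs are not decomposable.
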